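# On the Incompleteness of Distance-Based Geometric Deep Learning Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing on pairwise distances (DisGNN) is the basic invariant model for 3D point clouds. It is known to be incomplete and to succeed outside a set of measure zero, but the clouds on which it fails have not been determined. We classify them, apart from clouds supported on boundedly many rays. There is an absolute constant $N$ such that, for clouds occupying more than $N$ rays from their centroid, every failure comes from one explicit construction, the twist of Pozdnyakov and Ceriotti. Three consequences follow. DisGNN identifies every such cloud that is chiral. It confuses such a cloud with at most one other. For large $n$, its failure set in $\mathbb R^{n\times3}$ has dimension exactly $2\lfloor n/2\rfloor+6$, where Li et al. (2025) proved the bound $3n-1$. The main geometric ingredient is a rigidity theorem: a large subset of the sphere in which all points see the same distances has a rotational symmetry of order proportional to its size.

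## 1 Introduction

Models of molecules and other point clouds must respect permutations and Euclidean motions. The simplest way to achieve this is to pass messages that depend only on distances, as SchNet does (Schütt et al., 2018). Following Li et al. (2025), we call this model DisGNN.

DisGNN cannot distinguish all point clouds (Pozdnyakov & Ceriotti, 2022; Li et al., 2023). Li et al. (2025) asked what its unidentifiable clouds have in common. They found a necessary condition, $\mathcal D$-symmetry, and deduced that these clouds have measure zero. The condition is far from sufficient, since every centrally symmetric cloud satisfies it. It is also stated in terms of the network's own features. It does not tell us whether a failure requires an actual symmetry, or whether unknown families of failures exist.

We answer the question for all clouds that are not confined to a bounded number of rays. **A single construction accounts for every failure.** An unidentifiable cloud is invariant under a rotoreflection and lies in the mirror planes of a regular prism. The cloud confused with it is obtained by reflecting the points in one family of these planes.

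It follows that, on these clouds, **DisGNN identifies every chiral structure** and **never loses more than one bit**. We also determine **the exact dimension of the failure set** for all large $n$.

## 2 Related Works

Pozdnyakov & Ceriotti (2022) constructed periodic counterexamples and rolled them up into finite ones. Our Definition 4.1 is their finite construction, with any number of orbits in each part. Li et al. (2023) gave further examples from scaled copies of regular polyhedra, which occupy boundedly many rays. Hordan et al. (2024) and Li et al. (2025) gave sufficient conditions for success, and Sverdlov & Dym (2025) treated generic sparse graphs.

Other work obtains completeness by strengthening the model (Delle Rose et al., 2023; Li et al., 2025; Dym et al., 2026; Hordan et al., 2026), or finds counterexamples for stronger descriptors (Domina & Ceriotti, 2026). We know of no earlier converse to the counterexample constructions for DisGNN.

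Our proof borrows several ideas. Lemma A.1 is the reflection argument of Delle Rose et al. (2023), and Lemma A.2 is a rooted form of Theorem 4.2 of Li et al. (2025). The Gaussian identity in Lemma A.5 comes from the theory of uniformly distributed measures (Kirchheim & Preiss, 2002). We pass from local congruence to symmetry as in Delone et al. (1976). The link between vanishing circular means and mirror lines appears in Agranovsky & Quinto (1996), and recovery of a finite set from projections goes back to Rényi (1952).

## 3 Preliminary

### 3.1 Notations and Definitions

A point cloud is a matrix $P\in\mathbb R^{n\times3}$ with rows $p_i$ and distances $d_{ij}$. Points may coincide and may carry labels. Two clouds are *isomorphic* if a label-preserving permutation and a Euclidean isometry map one to the other.

We place the centroid at the origin. The *directions* of $P$ are the distinct unit vectors $p_i/|p_i|$ with $p_i\ne0$. A cloud is *chiral* if it has no symmetry of determinant $-1$. We write $\sigma$ for the reflection $z\mapsto-z$, and $\langle u,D\rangle$ for the multiset $\{\!\{\langle u,q\rangle:q\in D\}\!\}$.

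### 3.2 DisGNN

As in Li et al. (2025), DisGNN is fully connected, has injective updates
$$h_i^{(l+1)}=\mathrm{HASH}\big(h_i^{(l)},\{\!\{(h_j^{(l)},d_{ij}):j\in[n]\}\!\}\big),$$
runs until convergence, and pools injectively. We call its final features *colors*. By the standard theory of color refinement, two clouds have the same output exactly when they can be colored, with a common palette refining the labels, so that the multiset of colors and distances seen from a point depends only on its color.

A *twin* of $P$ is a non-isomorphic cloud with the same output. DisGNN *identifies* $P$ if $P$ has no twin. The problem reduces to the unit sphere.

**Definition 3.1 (Matched pair).** Let $P,Q\subset S^2$ be finite and colored with the same colors. For a color class $C$ of $P$, let $C'$ be the corresponding class of $Q$. The pair is *matched* if, for all classes $C,D$, the multisets $\langle p,D\rangle$ ($p\in C$) and $\langle p',D'\rangle$ ($p'\in C'$) are all equal. It is *congruent* if $gP=Q$, with colors, for some $g\in O(3)$.

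**Lemma 3.2 (Reduction to directions).** Let two clouds have the same DisGNN output. Color each direction by the multiset of colors on its ray. Then the two sets of directions form a matched pair.

## 4 When Does DisGNN Fail?

**Definition 4.1 (Twist).** Take cylindrical coordinates $(r,\varphi,z)$ about an axis through the origin, and an integer $m\ge1$. A cloud is *twistable* if:

- it is invariant under $s_m(r,\varphi,z)=(r,\varphi+\pi/m,-z)$;
- each point off the axis satisfies $z=0$, $\sin m\varphi=0$ or $\cos m\varphi=0$.

Its *twist* is obtained by applying $\sigma$ to the points with $\cos m\varphi=0$. Two clouds, or two colored subsets of $S^2$, form a *twist pair* if, after isometries, one is a twist of the other.

For $m=1$, the twistable clouds are the centrally symmetric subsets of the three coordinate planes. For example, take
$$\pm(0,a,b),\qquad\pm(c,d,0),\qquad\pm(e,0,f),\tag{1}$$
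with nonzero parameters and three distinct norms. The twist replaces $b$ by $-b$. It reverses the sign of the product of the three pairwise inner products, so the two clouds are not isomorphic.

**Proposition 4.2 (after Pozdnyakov & Ceriotti, 2022).** The clouds in a twist pair have the same DisGNN output.

Our main theorem is the converse.

**Theorem 4.3 (Classification of failures).** There is an absolute constant $N$ with the following property. Let $P$ have more than $N$ directions, and let $Q$ be any cloud not isomorphic to $P$. Then DisGNN gives $P$ and $Q$ the same output if and only if they form a twist pair.

**Key idea.** A matched pair with many points has either one large class or many small ones. A large class forces a rotational symmetry. Many small classes force the two sets to have the same projection onto a plane. Both cases lead to the question of which points lie above a plane and which below, and the twist is the only ambiguity in that question.

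**Corollary 4.4 (Chiral clouds are identifiable).** DisGNN identifies every chiral cloud with more than $N$ directions. In particular, it identifies every such cloud with no nontrivial symmetry.

**Corollary 4.5 (At most one bit is lost).** A cloud with more than $N$ directions has at most one twin up to isomorphism.

**Corollary 4.6 (Dimension of the failure set).** For all sufficiently large $n$, the unlabeled clouds that DisGNN does not identify form a semialgebraic subset of $\mathbb R^{n\times3}$ of dimension exactly $2\lfloor n/2\rfloor+6$.

The last corollary has no hypothesis on directions. All proofs are in the Appendix.

## 5 On the Structure of Matched Pairs

### 5.1 One Large Class

Call a set *uniform* if all its points see the same multiset of distances to the others. Every class in a matched pair is uniform.

**Theorem 5.1 (Rigidity of uniform sets).** There are constants $N_0,K$ such that every finite uniform $C\subset S^2$ with $|C|>N_0$ lies on circles $z=\pm h$ about some axis and is invariant under a rotation about that axis of order at least $|C|/K$.

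**Key idea.** Suppose two copies of $C$ agree on a large ball and first differ at a point $q$. Every common point is equidistant from $q$ and a point of the other copy. Near the radius leading to $q$, this confines $C$ to a few great circles. Great circles are never parallel, so these points determine many different short distances. A uniform set has few short distances. Thus local congruences extend to symmetries.

**Theorem 5.2 (Pairs with a large class).** There is a constant $c$ such that every matched pair with a class of more than $c$ points is congruent or is a twist pair.

### 5.2 Many Small Classes

**Theorem 5.3 (Pairs with many small classes).** For every $c$ there is $N(c)$ such that every matched pair with $|P|>N(c)$ and all classes of size at most $c$ is congruent or is a twist pair.

**Key idea.** Many classes must meet one tiny cap, where $P$ and $Q$ can be aligned. Unless this aligns everything, many of these points lie on a great circle and determine the projection onto its plane. The difference $P-Q$ is then odd under a reflection. We examine the finite reflection groups that can arise.

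### 5.3 Summary and Discussion

The condition of Li et al. (2025) says that every color class has its centroid at the origin, which uses first moments. Theorems 5.2 and 5.3 use the full distance distributions and yield a condition on coordinates alone. They also show that symmetry by itself does not defeat DisGNN. A cloud with many directions must additionally lie in a specific arrangement of planes.

## 6 Conclusion and Limitation

**Conclusion.** Beyond a bounded number of directions, twisting is the only source of incompleteness of DisGNN. This determines which symmetry a failure requires, how much information it loses, and how large the failure set is.

**Limitation.** The proof of Theorem 5.1 uses compactness and gives no numerical value for $N$. We do not list the failures with at most $N$ directions. By Lemma 3.2, they are obtained by placing points along the rays of matched pairs of bounded size. Our results concern fully connected DisGNN run to convergence, with exact distances.

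# Appendix A: Proofs of the Main Results

## A.1 Preparation

We identify sets with indicator functions, so $P-Q$ means $(D-D')_D$. Intersections and differences of colored sets respect colors.

A function is *odd* under a reflection if the reflection negates it. It then vanishes on the mirror. Every element $w$ of the group generated by such reflections multiplies the function by $\det w$.

Define the *potentials* $\Phi_{D,l}(u)=\sum_{q\in D}\langle u,q\rangle^l$. In a matched pair,
$$\Phi_{D,l}(p)=\Phi_{D',l}(p')\qquad(p\in C,\ p'\in C').\tag{2}$$
If $(P,Q)$ is matched, so is $(P,P)$. A class is *balanced* if its points sum to zero.

**Proof of Lemma 3.2.** The identity $\sum_jd_{ij}^2=n|p_i|^2+\sum_j|p_j|^2$, together with its sum over $i$, shows that colors determine norms. Distances may therefore be replaced by angles. In particular, the color of a nonzero point determines the multiset of colors on its ray. To count rays of a given color at a given angle from $p$, count the points of one color occurring on such rays and divide by its multiplicity. The result depends only on the color of $p$. ∎

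The color of a ray records its radii and labels, and the points at the origin agree in the two clouds. So a congruence or twist of the direction sets gives one of the clouds.

**Lemma A.1 (Circle).** Let $P,Q$ be a matched pair of multisets on the unit circle, with classes allowed to overlap. If $p\in P$ and $p'\in Q$ have the same color, then some $g\in O(2)$ satisfies $gP=Q$ and $gp=p'$.

*Proof.* This is clear if $P\subset\{\pm p\}$. Otherwise choose $q\in P\setminus\{\pm p\}$ whose line makes the least angle with $\mathbb Rp$. Some $q'\in Q$ has the color of $q$ and the same angle from $p'$. Move $Q$ so that $p'=p$ and $q'=q$.

The multiset $\langle p,D\rangle$ determines the sum of $D$ and its mirror image in $\mathbb Rp$. Hence $P-Q$ is odd under the reflections in $\mathbb Rp$ and $\mathbb Rq$. It vanishes on these lines and in the smaller sector between them, which contains no points. Repeated reflections of this sector cover the plane. ∎

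**Lemma A.2 (Unbalanced classes).** If a matched pair in $S^2$ has an unbalanced class, then the conclusion of Lemma A.1 holds with $g\in O(3)$.

*Proof.* Let $v\ne0$ and $v'$ be the sums of this class in $P$ and $Q$. By (2), $\langle q,v\rangle=\langle q',v'\rangle$ for points of the same color. Summing gives $|v|=|v'|$. Put both vectors on the positive $z$-axis. Heights are now determined by colors, so the normalized horizontal projections of the nonpolar classes are matched. Apply Lemma A.1. ∎

Call a matched pair *axial* if all classes are balanced and $z^2$ is constant on each $C\cup C'$.

**Lemma A.3 (Twist criterion).** If the horizontal projections of an axial pair are matched as multisets, then the pair is congruent or is a twist pair.

*Proof.* A polar class consists of both poles and can be ignored. By Lemma A.1, we may assume that the projections are equal. Their symmetry group $H\subset O(2)$ is transitive on each projected class.

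Let $f_D(\varphi)$ be the sum of $\operatorname{sgn}z$ over the points of $D$ at angle $\varphi$. Put $f=(f_D)_D$, and define $f'$ from $Q$.

Let $p$, at angle $\varphi$, and the class $D$ be off the equator. As a measure,
$$\langle p,D\rangle=\nu_+*\delta_\gamma+\nu_-*\delta_{-\gamma}.\tag{3}$$
Here $\gamma>0$ is the product of the absolute heights, and $\nu_\pm$ count horizontal inner products with points on the same and opposite sides. The color of $p$ determines $\nu_++\nu_-$ by hypothesis. Convolution with $\delta_\gamma-\delta_{-\gamma}$ is injective on finitely supported measures, so the color also determines $\nu_+-\nu_-$. Equivalently, it determines
$$t\mapsto\operatorname{sgn}z(p)\,\big(f(\varphi+t)+f(\varphi-t)\big).$$

Put $a=f-f'$ and $b=f+f'$. If $p\in Q$, then $a$ is odd about $\varphi$. If $\sigma p\in Q$, then $b$ is odd about $\varphi$. At least one of these alternatives holds.

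If $a=0$ or $b=0$, then $Q=P$ or $Q=\sigma P$. Otherwise let $\Lambda_a,\Lambda_b$ be the sets of angles about which $a,b$ are odd. We have shown that
$$\operatorname{supp}b\subset\Lambda_a,\qquad\operatorname{supp}a\subset\Lambda_b.$$
Each $\Lambda$ consists of the mirror points of a finite dihedral group. The support of $a$ avoids $\Lambda_a$ and meets each of its gaps, and likewise for $b$. Thus
$$|\Lambda_a|\le|\operatorname{supp}a|\le|\Lambda_b|\le|\operatorname{supp}b|\le|\Lambda_a|.$$
Equality holds throughout, so $\Lambda_b=\operatorname{supp}a$ is symmetric about every point of $\Lambda_a$. After a rotation,
$$\Lambda_a=\{\sin m\varphi=0\},\qquad\Lambda_b=\{\cos m\varphi=0\}.$$

Every point off the equator lies over one of these two disjoint sets. No class has two such points at the same angle, since that angle would lie in both. Over $\Lambda_a$ we have $f=f'=b/2$, and over $\Lambda_b$ we have $f=-f'=a/2$. On each set, $f$ alternates in sign. So the points off the equator are $s_m$-invariant and are changed as in Definition 4.1.

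It remains to show that $H$ contains the rotation by $\pi/m$. Each class off the equator projects onto $\Lambda_a$, $\Lambda_b$ or their union. If the union occurs, $H$ is transitive on a regular $4m$-gon and contains this rotation. Otherwise $H$ preserves both $2m$-gons and is transitive on each. Without that rotation, it would have order $2m$, contain a reflection, and act freely on both. But every reflection preserving them fixes a point of one of them. ∎

**Lemma A.4 (Rotational symmetry).** Suppose that, in an axial pair, each $D$ and $D'$ share a nontrivial rotational symmetry about the $z$-axis. Then the horizontal projections are matched.

*Proof.* Fix $D$, a common rotation order $m\ge2$, and $p\in C$, $p'\in C'$. The claim is immediate if $C$ or $D$ is equatorial or polar. Otherwise subtract the two instances of (3):
$$\mu_+*\delta_\gamma+\mu_-*\delta_{-\gamma}=0.$$
Rescale so that horizontal inner products are cosines. The integral of the Chebyshev polynomial $T_j$ against $\mu_\pm$ vanishes unless $m\mid j$.

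Suppose $j$ is the least index for which one of these integrals is nonzero. The ordinary moments $M_i^\pm$ then vanish for $i<j$ and for $i=j+1$. Taking moments of orders $j$ and $j+1$ gives
$$M_j^++M_j^-=0,\qquad\gamma(M_j^+-M_j^-)=0,$$
a contradiction. Hence $\mu_\pm=0$. ∎

## A.2 Proof of Theorem 5.1

We use two elementary facts about uniform sets.

**Packing.** If open balls of radius $\rho$ centered in the set contain $k$ points, then every ball of radius $\lambda\rho$ contains at most $(2\lambda+1)^3k$ points. To see this, take a maximal $\rho$-separated subset of the larger ball.

**Opposite sides.** Let $a\le b$ be the two smallest distances from a point. If a point and its two nearest neighbors lie on a line or a short great-circle arc, the neighbors are on opposite sides. Otherwise, measuring along the line or arc, the middle point has two distances $a$ and $b-a$ smaller than $b$.

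**Lemma A.5 (Planar uniform sets).** Fix an infinite, locally finite multiset of positive distances. Let $\mathcal M$ be the family of uniform sets in $\mathbb R^2$ having this multiset. There is $w$ such that every segment between two points of any $X\in\mathcal M$ stays within distance $w$ of $X$.

*Proof.* The members containing $0$ form a compact family under local convergence. Fix one, $X$. Draw $q\in X$ with probability $e^{-|q|^2/2t^2}/Z(t)$, and put $\xi=q/t$. By packing, $\xi$ has Gaussian tails uniformly in $t$.

For $u\in X$, uniformity gives $\mathbb Ee^{\langle u,\xi\rangle/t}=e^{|u|^2/2t^2}$. Therefore
$$2t\langle u,\mathbb E\xi\rangle+\mathbb E\langle u,\xi\rangle^2=|u|^2+O_u(1/t).$$
Since $\mathbb E\xi\in\operatorname{span}X$, the vector $t\mathbb E\xi$ is bounded. Along a subsequence of any sequence $t\to\infty$, it converges to some $v$, and $\xi$ converges to a centered variable with covariance $A$. We obtain
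$$u^\top(I-A)u=2\langle u,v\rangle\qquad(u\in X).\tag{4}$$
A nonnegative centered variable is zero. Hence
$$\langle\ell,\cdot\rangle\text{ bounded below on }X\ \Longrightarrow\ A\ell=0.\tag{5}$$

If the members of $\mathcal M$ have uniformly bounded empty discs, we are done. Otherwise compactness gives a member in a half-plane. For it, $A\ne I$ by (5), so it lies on a conic. Balls of radius $t$ therefore contain $O(t)$ points, and $Z(t)=O(t)$.

The function $Z$ is common to all members, and $\mathbb E|\xi|^2=tZ'(t)/Z(t)$. For every member we can thus arrange $\operatorname{tr}A\le1$. Since $X$ is unbounded, $I-A$ cannot be positive definite. So $A=\operatorname{diag}(1,0)$ in suitable coordinates, and (4) reads $y^2=2v_1x+2v_2y$. By (5), $x$ is unbounded in both directions on $X$, which forces $v_1=0$. Thus $X$ lies on one or two parallel lines.

If there is one line, or two sufficiently distant lines, the opposite-sides fact shows that the gaps on each alternate between $a$ and $b$. Balls of radius $t$ then contain asymptotically $4t/(a+b)$ or $8t/(a+b)$ points, respectively. These cases cannot both occur in $\mathcal M$. Unbounded separation of the lines would give a one-line limit, so the separation is bounded.

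Finally, the gaps between $x$-coordinates are uniformly bounded, since otherwise some member would lie in a half-strip. Every member is therefore at bounded Hausdorff distance from a line. ∎

**Lemma A.6 (Reading heights).** For every $K$ there is $J$ with the following property. Let $C\subset S^2$ be a disjoint union of at most $K$ horizontal regular polygons, each with more than $J$ vertices, at heights $z_j$ and with radii $r_j$. Let $u\in S^2$ have height $z$ and horizontal radius $r$. Then $\langle u,C\rangle$ determines the set of pairs $(zz_j,rr_j)$.

*Proof.* After normalization, its first $J$ moments are those of a mixture of the laws of $zz_j+rr_j\cos\theta$, with $\theta$ uniform. The moments are polynomials in the mixture parameters. By Hilbert's basis theorem, equality of sufficiently many moments implies equality of two such mixtures.

The law of $c+\rho\cos\theta$ has Stieltjes transform $((s-c)^2-\rho^2)^{-1/2}$. These transforms are linearly independent. For $\rho>0$, the radicands are distinct nontrivial square classes in $\mathbb C(s)$. For $\rho=0$, the transforms have distinct poles. ∎

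**Lemma A.7 (Polygons with different axes).** Let two regular polygons on a sphere have different axes. Discard any vertex lying on the other polygon's axis. Then each distance occurs at most $88$ times between the remaining vertices.

*Proof.* Beukers & Smyth (2002) prove the following. A complex Laurent polynomial in $\zeta,\omega$ whose Newton polygon has area $V$ has at most $22V$ zeros in roots of unity, unless it has a factor $\zeta^i\omega^j-\eta$ with $\eta$ a root of unity.

Write the vertices as $c+\zeta v+\zeta^{-1}\bar v$ and $c'+\omega v'+\omega^{-1}\bar v'$, with $v,v'\in\mathbb C^3$ isotropic. Fixing their inner product gives a Laurent polynomial equation. Isotropic vectors in $\mathbb C^3$ are orthogonal only if proportional, so its Newton polygon is the full square $[-1,1]^2$. Any binomial factor therefore involves only one variable, and corresponds to a discarded vertex. Divide out these factors and apply the cited bound. ∎

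**Proof of Theorem 5.1.** Suppose the theorem fails. Take uniform sets $C_n$ with $|C_n|>n$ for which it fails with $K=n$. We pass to subsequences freely, and "bounded" means independently of $n$.

Let $d_1\le d_2\le\cdots$ be the distances from a point of $C_n$ to the others. By packing, $d_j\to0$ for each fixed $j$. Assume that all ratios $d_i/d_j$ converge in $[0,\infty]$.

**Step 1: a partition into polygons.** We partition $C_n$ into regular polygons such that:

- **(a)** their least number of vertices tends to infinity, and polygons on the same circle have equally many;
- **(b)** each axis carries boundedly many polygons;
- **(c)** for each fixed $j$ and large $n$, points at distance at most $d_j$ lie on coaxial polygons.

*Case 1: $d_{j+1}/d_j\to\infty$ for arbitrarily large $j$.* Choose $j=j(n)\to\infty$ with $d_{j+1}>2d_j$ and $d_j\to0$. Being within distance $d_j$ is then an equivalence relation. Any two of its clusters form an unbalanced matched pair with one color.

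By Lemma A.2, the clusters are congruent, and each lies on a circle and has a transitive symmetry group. Each is thus one or two regular polygons of equal size. Different clusters cannot share a circle, and each axis has at most two circles of this radius. This proves (a)–(c).

*Case 2: for some $j_0$, every $d_j/d_{j_0}$ has a finite limit.* Rescale the sphere so that $d_{j_0}=1$. Its radius tends to infinity. By packing, balls of bounded radius contain boundedly many points.

Every pointed limit is a planar multiset of constant multiplicity, and the supports of these limits are uniform with one common infinite distance multiset. Lemma A.5 and compactness give a constant $w\ge d_2$ with the following property:

> For fixed $\rho$ and large $n$, every chord of $C_n$ of length at most $\rho$ stays within distance $w$ of $C_n$.

Join points at distance at most $3w$, and consider the connected components. Points at bounded distance lie in the same component for large $n$. In particular, component sizes tend to infinity.

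*Flat components.* Suppose all points within $3w$ of some point lie on a great circle $\Gamma$. Use arc lengths. By the opposite-sides fact, the nearby gaps alternate between $a$ and $b$, and the third smallest distance is $a+b$. The graph joining points at distance at most $b$ is therefore $2$-regular.

Suppose its consecutive vertices $p_{i-2},p_{i-1},p_i$ lie in order on $\Gamma$. The next vertex is within $a+b$ of $p_{i-1}$ and is not adjacent to it. Its distance is exactly $a+b$, so it also lies on $\Gamma$.

The cycle thus goes around $\Gamma$ with alternating gaps and consists of two equal regular polygons. It accounts for all points within $3w$ of the starting point, and by uniformity, of each of its points. So it is a component. We call it *flat*. All flat components are congruent.

*Other components.* We claim that there is a constant $\rho_0$ such that, for large $n$:

> If two copies $X,Y$ of $C_n$ on the sphere agree on the closed ball of radius $\rho_0$ about a point $p_0$ of a non-flat component, then they agree on the ball of radius $\rho_0+3w$.

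Suppose not. Take a point $q$ of disagreement nearest to $p_0$, say $q\in X\setminus Y$. Temporarily use $p_0$ as the origin. Let $S$ consist of the points of $X$ of the form
$$p=\tau q+\eta,\qquad\tfrac12\le\tau\le\tfrac34,\quad|\eta|\le4w.$$
For $\rho_0>16w$ we have $S\subset Y$. By uniformity, each $p\in S$ satisfies $|p-q'|=|p-q|$ for some $q'\in Y\setminus X$. Expanding this equation gives
$$(1-\tau)(|q'|^2-|q|^2)+\tau|q'-q|^2=2\langle\eta,q'-q\rangle.$$
Since $|q'|\ge|q|$, we get $|q'-q|\le16w$. So $S$ is covered by at most $M$ bisecting great circles, with $M$ independent of $n$ and $\rho_0$.

Mark positions $10w$ apart on the segment $[q/2,3q/4]$. Choose a point of $X$ within $w$ of each, and divide these points into consecutive blocks of $M+1$. In each block, two points lie on one covering circle $\Gamma$. The component is not flat, so within $3w$ of one of them there is a point $u\in S$ off $\Gamma$. It lies on another covering circle $\Gamma'$.

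These three points form a triangle of diameter at most $(10M+5)w$. By uniformity and packing, its side lengths have boundedly many possible values. Hence so does the distance from $u$ to the plane of $\Gamma$. But $\Gamma'$ has at most four points at a given distance from that plane. Different blocks give different points $u$, so the number of blocks is bounded independently o$\rho_0$. For large $\rho_0$ this is a contradiction, proving the claim.

By iteration, a congruence between balls of radius $\rho_0$ extends to their entire components. There are boundedly many congruence types of these centered balls, since they have boundedly many points and possible distances. So there are boundedly many types of components, and each has boundedly many orbits under its own symmetry group.

A suffici fin large finite subgroup of $O(3)$ has a cyclic rotation subgroup of index at most $4$. Its axis contains no point of the component, because such a point would have unboundedly many neighbors within $3w$. Every component is therefore a union of boundedly many coaxial regular polygons of equal size.

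These polygons have bounded side lengths. Indeed, within bounded distance of any point there are two vertices of one polygon. That polygon has bounded sides, and hence so does the polygon through the original point. It follows that a polygon's circle meets only one component. Boundedly many circle radii occur, so (a)–(c) hold.

**Step 2: all polygons are coaxial.** Otherwise take closest points $p,q$ on polygons with different axes. Let $\delta=|p-q|$, and let $k$ be the number of points in an open ball of radius $\delta$ centered in $C_n$. By (c), $k\to\infty$.

By minimality and (b), $\Omega(k)$ points of the ball about $p$ lie on one polygon coaxial with that of $p$. The same holds for $q$. By Lemma A.7, these two subsets determine $\Omega(k^2)$ distinct distances, all less than $3\delta$. Uniformity and packing allow only $O(k)$, a contradiction.

**Step 3: the heights.** Apply Lemma A.6 with $u\in C_n$, on the unit sphere. The only pair $(zz_j,rr_j)$ with sum $1$ is $(z^2,r^2)$. So $z^2$ is constant on $C_n$.

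If there is one circle, (a) and (b) give a rotation of order $\Omega(|C_n|)$. If there are two, constancy of $\Phi_{C_n,1}$ shows that they carry equally many points. Their polygon sizes then satisfy $K_+m_+=K_-m_-$ with bounded integers $K_\pm$, so $\gcd(m_+,m_-)=\Omega(|C_n|)$. Both cases contradict the choice of $C_n$. ∎

## A.3 Proof of Theorem 5.2

Enlarge $N_0$ so that $N_0\ge\max(8,2K^2,KJ)$, and put $c=2N_0^2$. By Lemma A.2, assume that all classes are balanced.

Let $|C|>c$, and align the axes of $C$ and $C'$ given by Theorem 5.1. As in Step 3, their heights $h$ are equal. Applying Lemma A.6 to arbitrary points of $P$ and $Q$ now shows that the pair is axial.

Let $D$ be another class. If $D=\{\pm u\}$, then $C$ lies on two circles about $u$, so $u$ is a pole. Otherwise $D$ contains two independent vectors. Inner products with them determine a point of $C$ up to two choices, so $|C|\le2|D|^2$.

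Theorem 5.1 therefore applies to $D$ and $D'$. Their axes are vertical, since both sets lie on two horizontal circles and have more than eight points. Their rotation orders satisfy $|D|=K_1m_1=K_2m_2$ with integers $K_i\le K$. Hence $\gcd(m_1,m_2)\ge|D|/K^2\ge2$. Lemmas A.4 and A.3 finish the proof. ∎

## A.4 Proof of Theorem 5.3

Assume that the pair is not congruent. By Lemma A.2, all classes are balanced.

### A.4.1 Frames

A *frame* is a linear isometry $e:\mathbb R^2\to\mathbb R^3$. Its *plane* is its image, and $\sigma_e$ is the reflection in that plane.

**Lemma A.8.** If $N(c)$ is large enough, there are nonempty finite sets of frames, $E$ for $P$ and $E'$ for $Q$, such that:

- **(F1)** for each class $D$, the multiset $\{\!\{e^\top q:q\in D\}\!\}$ is independent of $e\in E$;
- **(F2)** the *frame profile* $\{\!\{e^\top q:e\in E\}\!\}$ depends only on the color of $q\in P$;
- **(F3)** the multiset $\{\!\{e^\top f:f\in E\}\!\}$ is independent of $e\in E$.

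The same statements hold for $(Q,E')$, with the same multisets.

*Proof.* Put $M=c(c^2+1)$ and $\varepsilon=2^{-(cM)^2-1}$. For large $N(c)$, there are $M$ points of distinct colors forming a set of diameter at most $\varepsilon$. Let $(P_0,Q_0)$ be the matched pair formed by their classes.

It has at most $(cM)^2$ distances, so for some $\delta\in[\varepsilon,1/2]$ none lies in $(\delta,2\delta]$. Being within $\delta$ partitions $P_0$ and $Q_0$ into clusters. Any two clusters form an unbalanced matched pair, to which Lemma A.2 applies.

Let $A$ be the cluster of the chosen points. Move $Q$ so that $A$ is also a cluster of $Q_0$. Since $P\ne Q$, there is $q\in D\setminus D'$ for some class $D$. Each point of $A$ lies on the bisecting plane of $q$ and a point of $D'\setminus D$. So $c^2+1$ of the chosen points lie in one plane through the origin. Write them as $p_i=e_0u_i$, with $e_0$ a frame and the $u_i$ pairwise independent.

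Define
$$E=\{ge_0:g\in O(3),\ gA\text{ is a colored cluster of }P_0\},$$
and define $E'$ using $Q_0$. By Lemma A.2, the map $e\mapsto eu_i$ sends $E$ onto the class of $p_i$, and $E'$ onto the corresponding class of $Q$. The same lemma gives bijections between all fibers of these two maps. Also $|E|=|E'|\le c^2$, since $eu_1,eu_2$ determine $e$.

Matching now gives (F1)–(F3) with $e^\top q$ replaced by $u_i^\top e^\top q$, and $e^\top f$ by $u_i^\top e^\top fu_j$. A multiset of at most $c^2$ vectors $v\in\mathbb R^2$ is encoded by $\prod_v(t-u^\top v)$. Its coefficients are binary forms in $u$ of degree at most $c^2$, so they are determined by their values at the $u_i$. For matrices, apply this argument in both variables. ∎

A *copy* is an image of $(P,E)$ or $(Q,E')$ under $O(3)$. We write $E_X$ for the frames of a copy $X$.

The vector $e^\top q$ determines a unit vector $q$ up to $\sigma_e$, and $e^\top f$ determines a frame $f$ up to $\sigma_e$. Thus (F1) and (F3) give:

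> **(★)** If copies $X,Y$ share a frame $e$, then $X-Y$ and $E_X-E_Y$ are odd under $\sigma_e$.

We use the list of nontrivial finite reflection groups in $O(3)$. They are $A_1$, the dihedral groups $I_2(k)$, the prism groups $A_1\times I_2(k)$, and the polyhedral groups $T_d,O_h,I_h$. Write $D_{2h}$ for the group of coordinate sign changes, and $T,I$ for the tetrahedral and icosahedral rotation groups.

By (F3), every frame plane makes the same set of angles with the others. If the $\sigma_e$ generate a prism group, its equator is a frame plane and is perpendicular to all the others. Therefore:

> **(⊥)** If the $\sigma_e$ generate a prism group, the frame planes are three mutually perpendicular planes.

### A.4.2 When the frames can disagree

Suppose copies $X,Y$ share a frame $e$, but $E_Y\notin\{E_X,\sigma_eE_X\}$. Choose coordinates with $\sigma_e=\sigma$.

**The frame planes are perpendicular.** Put $a=E_X-E_Y$ and $b=E_X-\sigma E_Y$. Let $W_a$ be generated by the reflections under which $a$ is odd. It is finite, since it preserves a nonempty finite set of frames. Put
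$$R_a=\{\sigma_f:f\in\operatorname{supp}a\},\qquad N_a=\langle R_a\rangle,$$
and define $W_b,R_b,N_b$ similarly.

The group $W_a$ normalizes $N_a$ and contains no element of $R_a$. Every frame of $E_X$ belongs to $E_Y$ or $\sigma E_Y$, so (★) gives $N_a\subset W_b$ and $N_b\subset W_a$. The reflections of frames belonging to both generate a group $W_0\subset W_a\cap W_b$ containing $\sigma$.

Hence $W=\langle\sigma_f:f\in E_X\rangle=N_aN_bW_0$ is finite, with $N_a,N_b$ normal. No element of $R_a$ is conjugate to one of $R_b$. So $W$ has at least two conjugacy classes of reflections, leaving three possibilities.

- If $W=I_2(2k)$, then $\sigma$ belongs to the class of $R_a$, say. But then $W_a\supset\langle N_b,\sigma\rangle=W$, which is impossible.
- If $W=O_h$, some frame plane is a coordinate plane. All angles between distinct frame planes are then $45^\circ$ or $90^\circ$. The diagonal frame planes are mutually perpendicular, so the frame reflections preserve a coordinate axis and cannot generate $O_h$.
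- So $W$ is a prism group, and (⊥) applies.

Take the frame planes to be the coordinate planes. Then $a$ is supported on frames in one vertical plane, and $b$ on frames in the other. Since $a$ is odd under the other two coordinate reflections, it is invariant under $f\mapsto-f$.

Let $L$ be the set of orthogonal matrices in (F3). The frames in the plane of any frame $f$ are $fL$, so $L$ is a group, and $-\mathrm{Id}\in L$. By (F3), we may choose coordinates on $\mathbb R^2$ so that every frame sends axes to axes. The group $L$ contains no reflection in an axis, since otherwise $a=0$. By (F3), this description applies to every copy.

**If $P$ lies in its frame planes,** then so does $Q$, by (F2). Property (F1) and $-\mathrm{Id}\in L$ give $P=-P$. Align $P,Q$ to share a frame, and make its plane horizontal. Every $f\in E$ lies in $E'$ or $\sigma E'$. By (F1), the part of $Q$ in each frame plane is therefore the corresponding part of $P$ or its image under $\sigma$. Since $Q\ne P,\sigma P$, this is a twist with $m=1$.

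**If $P$ has a point off its frame planes,** take such a point $p\in X$. Replacing $Y$ by $\sigma Y$ if necessary, assume $p\in Y$.

The frames of $X,Y$ differ in just one plane. So (F2) gives $Lv=L\bar v$, where $v\in\mathbb R^2$ has nonzero coordinates and $\bar v$ is its reflection in an axis. Hence $L$ contains a quarter turn, and is the cyclic group of order four.

A frame set is now specified by an orientation of each coordinate plane. The group $O_h$ is transitive on these eight choices: a coordinate reflection reverses two, and a quarter turn changes their parity. We may therefore arrange $E'=E$. By (★), $P-Q$ is odd under all coordinate reflections.

Take $q\in D\setminus D'$. Its coordinates are nonzero, and $D_{2h}q\subset D\cup D'$. Identify $\mathbb R^2$ with $\mathbb C$. By (F2), the following function is constant on this orbit:
$$\sum_{f\in E}\operatorname{Im}(f^\top u)^4=16\big[\pm xy(x^2-y^2)\pm yz(y^2-z^2)\pm zx(z^2-x^2)\big].$$
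Its three terms transform by distinct nontrivial characters of $D_{2h}$, so each vanishes. Thus $|x|=|y|=|z|$ at $q$.

It follows that $D-D'$ is a regular tetrahedron minus its opposite. Its cubic potential is a nonzero multiple of $xyz$. By (2), $P\cap Q$ is exactly the part of $P$ in the coordinate planes, which is centrally symmetric. Inversion also exchanges $P\setminus Q$ and $Q\setminus P$. Hence $Q=-P$, a contradiction.

### A.4.3 When the frames always agree

Now suppose that sharing $e$ always implies $E_Y\in\{E_X,\sigma_eE_X\}$. We can arrange $E'=E$, and the finite symmetry group $H\subset O(3)$ of $E$ is transitive on $E$.

Let $W=\langle\sigma_e:e\in E\rangle$, with rotation subgroup $W^+$. The nonzero function $P-Q$ is odd under all $\sigma_e$, so $W$ is finite. Indeed, this is immediate if its support spans at least a plane, and otherwise there is only one possible mirror.

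The group $H$ normalizes $W$. By (F2), each $C\cup C'$ lies in one orbit of $G=HW$. We need two observations.

**(i) Each class is either fixed or halved.** Here *fixed* means that $C=C'$ is $H$-invariant. *Halved* means that each $W$-orbit in its $G$-orbit is free, and that $C$ and $C'$ each contain exactly one of its two $W^+$-orbits.

By (★), the sets $hC,hC'$ with $h\in H$ differ by $W$-odd functions. If two differ on a $W$-orbit, they must be its two complementary $W^+$-orbits. Every one of the sets then restricts to one of these two. The action of $H$ carries this conclusion to every $W$-orbit in the $G$-orbit, proving (i).

In particular, $P$ and $Q$ are invariant under $H\cap W^+$.

**(ii) If $q\in D\setminus D'$, then $q$ lies on no mirror of $W$, its frame profile is constant on $Wq$, and $W^+q\subset Hq$.**

The first two assertions follow from oddness and $Wq\subset D\cup D'$. For the third, let $\lambda_q$ be the uniform probability measure on $Hq$. Equality of frame profiles says that $\lambda_q-\lambda_{wq}$ is $W$-odd. For $w\in W^+$, it has equal values at $q$ and $wq$. This is impossible if their $H$-orbits differ.

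We now consider the rank of $W$.

**Rank one.** There is one frame plane, which we make horizontal. The pair is axial. The horizontal projections agree by (F1), and each projected class is an $H$-orbit with constant multiplicity. So the projections are matched, and Lemma A.3 applies.

**Rank two.** Let $W=I_2(k)$ have vertical axis. The group $G$ preserves this axis, so the pair is axial. If $H\cap W^+\ne\{1\}$, Lemmas A.4 and A.3 apply. Assume $H\cap W^+=\{1\}$.

If $h\in H$ acts horizontally as a rotation, then $h^2\in W^+$, so that rotation is $\pm\mathrm{Id}$. Transitivity therefore leaves exactly two frame planes, with unit normals $n_1,n_2$.

By (ii), the form $\langle n_1,\cdot\rangle^2+\langle n_2,\cdot\rangle^2$ is constant on $2k$ points of a horizontal circle. Unless $n_1\perp n_2$, we have $k\ge3$, while this form takes each value at most four times on the circle. So the frame planes are $x=0$ and $y=0$.

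The stabilizer in $H$ of the plane $y=0$ acts on it by sign changes of $(x,z)$. It cannot induce $(x,z)\mapsto(-x,z)$. Otherwise $H$ would contain the half-turn about the axis, either directly or as the product of two conjugate reflections.

For $q=(a,b,c)\in D\setminus D'$, we have $ab\ne0$, and $(-a,b,c)$ has the same frame profile. This forces $c=0$, and forces the induced group to be $\{\pm\mathrm{Id}\}$. So $P-Q$ is supported on the equator. After choosing signs and coordinates, the frame profile is
$$\{\!\{\pm(x,z),\ \pm(y,z)\}\!\}.\tag{6}$$

Suppose a class $C$ has a point with $xyz\ne0$. Then $C=C'$. By (6), $z^2$ and the unordered pair $\{xz,yz\}$ are constant on $C$, so $xy$ is a nonzero constant. By (F1), $\sum_Cx^2=\sum_Cy^2$. On the equator, $\Phi_{C,2}$ is therefore a constant plus a nonzero multiple of $xy$. This contradicts (2) at $(a,b,0)\in D$ and $(-a,b,0)\in D'$.

Thus all points lie in coordinate planes. By (F1), each nonpolar class off the equator projects with equal multiplicities onto four points $(\pm r,0),(0,\pm r)$. The matching condition holds between any two such projections. It also holds when either class is equatorial, since projection then preserves inner products. Lemma A.3 applies.

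**Rank three.** We show that this case cannot occur. The group $O_h$ is its own normalizer and is not generated by one conjugacy class of reflections. Together with (⊥), this leaves $W=D_{2h},T_d,I_h$.

If $W=I_h$, then $G=W$, and (ii) gives $H\supset I$. By (i), $P,Q$ are $I$-invariant.

Otherwise $G\subset O_h$. We claim that $H\supset T$. Every irreducible subgroup of $O_h$ contains $T$, so suppose $H$ preserves a line $\mathbb Rn$. By (ii), $\langle n,\cdot\rangle^2$ is constant on $W^+q$. Comparing even sign changes gives $n_in_ju_iu_j=0$ for all $i\ne j$ and $u\in W^+q$.

- If $W=D_{2h}$, all $q_i$ are nonzero. Then $\mathbb Rn$ is a coordinate axis, contradicting transitivity on the frame planes.
- If $W=T_d$, the $|q_i|$ are distinct. Cyclic permutations first force $\mathbb Rn$ to be a coordinate axis, and then force the $|q_i|$ to be equal.

This proves the claim. For $W=T_d$, observation (i) shows that $P,Q$ are $T$-invariant. For $W=D_{2h}$, we must also check the halved classes.

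Let $C$ be halved, and let $V$ be the set of triples $v=(x^2,y^2,z^2)$ in its $G$-orbit. Over each $v$, the class consists of four points with a common sign $\epsilon(v)=\operatorname{sgn}(xyz)$. It is $T$-invariant exactly when $\epsilon$ is invariant under cyclic permutations. Up to nonzero factors,
$$\Phi_{C,3}=xyz\sum_v\epsilon(v),\qquad\Phi_{C,5}=xyz\,\big\langle(x^2,y^2,z^2),w\big\rangle,\qquad w=\sum_v\epsilon(v)v.$$

If $\sum_v\epsilon(v)\ne0$, then (2) makes $\epsilon$ constant. Otherwise $V$ consists of two cyclic orbits of size three, and (2) gives $\langle v,w\rangle=\kappa\epsilon(v)$ for a constant $\kappa$. Summing over one cyclic orbit gives $0$ on the left and an odd multiple of $\kappa$ on the right. Hence $\kappa=0$ and $|w|^2=6\kappa=0$.

If $\epsilon$ were not cyclically invariant, its patterns would be $(+,+,-)$ and $(-,-,+)$. Then $w$ would be twice the difference of two distinct elements of $V$, a contradiction. The same argument applies to $C'$.

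Thus $P,Q$ are $T$-invariant. The following lemma contradicts non-congruence in all three cases, completing the proof of Theorem 5.3.

**Lemma A.9 (Polyhedral pairs).** A matched pair is congruent if both sets are $T$-invariant and each $C\cup C'$ lies in one $O_h$-orbit. The same holds with $I$ and $I_h$.

*Proof.* The nontrivial characters $\chi_1,\chi_2,\chi_3=\chi_1\chi_2$ of $O_h/T$ are those of
$$\Delta_1=xyz,\qquad\Delta_2=(x^2-y^2)(y^2-z^2)(z^2-x^2),\qquad\Delta_3=\Delta_1\Delta_2.$$
Every polynomial transforming by $\chi_i$ vanishes on the corresponding mirrors, so it is divisible by $\Delta_i$. On any orbit, the functions transforming by $\chi_i$ are the multiples of $\Delta_i$.

Put $t_i(C)=\sum_{q\in C}\Delta_i(q)$. The $\chi_i$-component of the indicator of $C$ vanishes exactly when $t_i(C)=0$. For $l=\deg\Delta_i$, the $\chi_i$-component of $\Phi_{C,l}$ is $\kappa_it_i(C)\Delta_i$. The universal constant $\kappa_i$ is nonzero because powers of linear forms span all forms of degree $l$.

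The invariant components of the potentials agree for $C,C'$ and are constant on orbits. By parity and degree, (2) with $l=3,6$ therefore gives
$$t_i(C)\Delta_i(p)=t_i(C')\Delta_i(p')\qquad(p\in D,\ p'\in D')\tag{7}$$
for $i=1,2$. Summing with $D=C$ gives $t_i(C)=\pm t_i(C')$. If all $t_1(C)$ vanish, degree $9$ gives the same conclusions for $i=3$.

Call $i$ *active* if some $t_i(C)\ne0$. Let $\mathcal I$ be the set of active indices in $\{1,2\}$ if there are any, and otherwise the set of active indices in $\{3\}$.

The characters indexed by $\mathcal I$ are independent. By (7), we can apply an element of $O_h$ to $Q$ so that each $\Delta_i$ with $i\in\mathcal I$ is constant on every $D\cup D'$. These characters generate every active character: if $\mathcal I=\{1\}$, then $t_3(C)=\Delta_1|_C\,t_2(C)=0$, and likewise for $\{2\}$.

So $D,D'$ are invariant under their common kernel. A common level set of these $\Delta_i$ within an $O_h$-orbit is a single orbit of that kernel. Where $\Delta_i$ vanishes, this follows by using a reflection fixing the point. Hence $D=D'$.

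For $I_h$, use the one nontrivial character of $I_h/I$ and the product of the $15$ linear forms defining its mirrors. ∎

## A.5 Proofs for Section 4

**Proof of Proposition 4.2.** Color points by their $s_m$-orbits and labels, and keep these colors after twisting. It suffices to show that every pair of orbits is carried to the corresponding pair by an isometry.

Only the case of one reflected orbit $O$ and one unchanged orbit $O'$ needs attention. If $O'$ is equatorial, use $\sigma$. Otherwise use $\tau:\varphi\mapsto-\varphi$, which preserves $O'$. At $\varphi=(j+\frac12)\pi/m$, the map $s_m^{-(2j+1)}$ agrees with $\sigma\tau$. Hence $\tau O=\sigma O$. ∎

**Proof of Theorem 4.3.** Take $c$ from Theorem 5.2 and $N=N(c)$ from Theorem 5.3. Apply Lemma 3.2 and Proposition 4.2. ∎

**Proof of Corollary 4.4.** A twistable cloud has the symmetry $s_m$, whose determinant is $-1$. ∎

**Proof of Corollary 4.5.** Use the DisGNN coloring of $P$. We first observe that all its twins arise by twisting about one axis.

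With a large class, this is the axis of that class. Otherwise, once the points $p_i$ in Lemma A.8 have been found using one twin, the same points and the same $E$ serve for every twin. In ranks one and two, $E$ determines the axis. In Section A.4.2, any fixed frame plane can serve as the equator.

For a fixed axis, suppose a twist is not isomorphic to $P$. Neither the part with $\sin m\varphi=0$ nor the part with $\cos m\varphi=0$ can be $\sigma$-invariant. The angles in the support of $P-\sigma P$ are therefore exactly the multiples of $\pi/2m$. They determine $m$ and the two families of planes, up to exchanging the families. This exchange replaces the twist by its mirror image. ∎

**Proof of Corollary 4.6.** Having a twin is expressed by polynomial conditions on distances, a finite choice of colorings, and an existential quantifier. The failure set is thus semialgebraic.

Consider a failure with at most $N$ directions. By Lemma A.2, its direction classes are balanced, so every nonzero radius occurs at least twice. Such clouds depend on at most $n/2+2N+3$ parameters.

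All other failures are twistable, with $m\le n$. Each orbit other than the origin has at least two points and at most two parameters. Including Euclidean motions gives at most $2\lfloor n/2\rfloor+6$ parameters. This proves the upper bound for large $n$.

For the lower bound, take $\lfloor n/2\rfloor$ generic antipodal pairs in three perpendicular planes, with at least three pairs in each. Add the centroid if $n$ is odd. The cloud determines the planes, so this family has dimension $2\lfloor n/2\rfloor+6$. The pairs have distinct radii, so an isomorphism to the twist would match each pair with its own image. The sign computation for (1) rules this out. By Proposition 4.2, every such cloud has a twin. ∎
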